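# THE ACCURACY LIMIT OF FEDERATED LEARNING WITH MEMORYLESS WORKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed federated methods that reach high accuracy usually let each device keep a precise state between rounds. This paper determines what is possible without that state. We consider $n\ge2$ deterministic workers that receive $b$ bits per coordinate per round, remember nothing, and send replies of length subexponential in the dimension $d$. Coding, computation and the number of rounds are unrestricted.

For $G$-Lipschitz convex losses whose average has a minimizer of norm at most $D$, the smallest worst-case optimality gap is
$$(1+o(1))\,GD\,4^{-b}\Delta_d^{2/d}$$
as $d\to\infty$ and then $b\to\infty$. Here $\Delta_d$ is the optimal sphere-packing density. An analogous formula holds for smooth strongly convex losses. Our protocol attaining this constant uses exponentially many rounds. An error-compensated version of `FedSplit` comes within half a bit per coordinate in the same limit, with a number of rounds independent of $d$.

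***Index Terms*—** Federated learning, operator splitting, error compensation, lower bounds, sphere packing

## 1. INTRODUCTION

Federated learning (FL) trains a model through repeated exchanges between a master and many workers, and these exchanges must often be compressed. Khirirat, Magnússon and Johansson [1] asked how much accuracy survives when the precision of the compressor is fixed. They added error compensation to the splitting method `FedSplit` [2], aiming at arbitrary accuracy from coarse messages.

Their workers store real vectors between rounds. So do the workers in other methods that converge exactly under compression [3, 4, 5]. Devices in cross-device FL, however, are typically stateless [6]. For such devices, compressing the iterates is known to give convergence to a neighborhood of the solution [3]. Existing theory does not say how small the best protocol can make this neighborhood. Tight analyses of error feedback concern particular methods [7], and unrestricted lower bounds count the total number of bits over all rounds [8, 9, 10].

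We find this limit for all memoryless protocols, including its leading constant in high dimension and at high resolution. For Lipschitz losses, accuracy $\delta$ costs $\frac12\log_2(GD/\delta)+O(1)$ bits per coordinate. This is half of what it takes to describe a $\delta$-optimal model. Error-compensated splitting achieves this saving, whereas subgradients evaluated at quantized models cannot. We also show that worker memory and message length are interchangeable, bit for bit.

Several ingredients are classical. The exponent $1/2$ is that of Dudley [11] and Bronshtein [12] for approximating convex sets and functions. Their upper and lower bounds differ by dimension-dependent factors, which our result must resolve to exponential order. Our converse uses the information argument for the index problem [13], and memoryless parties have been studied in communication complexity [14]. Our algorithm combines error feedback [1, 15] with the ergodic analysis of splitting methods [16].

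**Notation and definitions:** For $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$ we write $\bar y=\frac1n\sum_iy_i$ and $\|y\|^2=\frac1n\sum_i\|y_i\|^2$. The map $(Sy)_i=2\bar y-y_i$ is a linear isometry with $S^2=I$. We set
$$\mathbf{prox}_{\gamma f}(y)=\operatorname{argmin}_x\{f(x)+\tfrac1{2\gamma}\|x-y\|^2\},\qquad \mathbf{refl}_{\gamma f}=2\,\mathbf{prox}_{\gamma f}-I.$$
The standard basis vectors are $\mathbf e_1,\mathbf e_2,\dots$ The largest density of a packing of equal balls in $\mathbb R^d$ is $\Delta_d$. It is approached by periodic packings, and $2^{-d}\le\Delta_d\le2^{-(0.599-o(1))d}$ [17, 18].

## 2. MEMORYLESS PROTOCOLS

The master wants to minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, and only worker $i$ knows $f_i$. We study two problem classes.

**Class $\mathcal L$.** Each $f_i$ is convex and $G$-Lipschitz, and $F$ has a minimizer with $\|x^\star\|\le D$. The error of an output $\hat x$ is $F(\hat x)-F^\star$.

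**Class $\mathcal S$** (the setting of [1, 2]). Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. Put
$$\gamma=\frac1{\sqrt{\mu L}},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\chi=\frac{\rho}{\sqrt{1-\rho^2}}=\frac{\sqrt\kappa-1}{2\kappa^{1/4}}.$$
Let $y_i^\star=x^\star+\gamma\nabla f_i(x^\star)$ and $z_i^\star=x^\star-\gamma\nabla f_i(x^\star)$. Then $z_i^\star=\mathbf{refl}_{\gamma f_i}(y_i^\star)$, $y^\star=Sz^\star$ and $\bar y^\star=x^\star$. We assume $\|y^\star\|\le r$, which bounds the initial distance of `FedSplit` from its fixed point. The error is $\|\hat x-x^\star\|$.

**Definition 1** (Memoryless protocol)**.** *In each round the master sends each worker $i$ a message $j\in\{0,1\}^{\lfloor bd\rfloor}$ of its choice and receives $W_i(f_i,j)\in\{0,1\}^B$. The measurable maps $W_i$ are arbitrary but do not change between rounds. They may depend on a shared random seed drawn once. The master has unlimited memory and computation, may randomize, and outputs $\hat x$ after any finite number of rounds.*

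The reply length is any sequence with $1\le B\le2^{o(d)}$. Some restriction is needed, since otherwise a worker could send its whole function. Let $E_{\mathcal L}$ and $E_{\mathcal S}$ be the infima, over all such protocols, of the worst-case expected error on the two classes.

**Theorem 1.** *Fix $n\ge2$, $b\ge2$ and the class parameters, and let $t=2^{-b}\Delta_d^{1/d}$. As $d\to\infty$,*
$$\frac{GD\,t^2}{1+2t^2}-o(1)\le E_{\mathcal L}\le\frac{GD\,t^2}{(1-2t)^2}+o(1),\tag{1}$$
$$\frac{\sqrt2\,\chi rt}{\sqrt{1+2\chi^2t^2}}-o(1)\le E_{\mathcal S}\le\frac{\sqrt2\,\chi rt}{1-3t}+o(1).\tag{2}$$

The proof is in Section 5. Since $2^{-b-1}\le t\le2^{-b}$, the ratio of the two sides tends to one as $b$ grows. Finding the numerical value of the optimal constant is therefore equivalent to finding the exponential rate of the sphere-packing density.

The result extends to workers with finite memory.

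**Corollary 1.** *If each worker also keeps $\lfloor sd\rfloor$ bits of state between rounds, with $b>0$ and $b+s\ge2$, then Theorem 1 holds with $b+s$ in place of $b$. The lower bounds remain valid for workers with clocks and fresh randomness, provided there are at most $2^{o(d)}$ rounds.*

## 3. COMPRESSED MODELS - LIMITATIONS

The simplest memoryless protocol sends a quantized model and asks for a subgradient there. Its error cannot decay faster than $2^{-b}$, compared with $4^{-b}$ in (1).

**Proposition 1.** *Fix a codebook of at most $2^{bd}$ points. Every method that sees only values and subgradients at these points has worst-case error at least $GD\,2^{-b}/24$ on $\mathcal L$.*

The following example proves this.

**Example 1** (Hidden minimizer)**.** Let $G=D=1$ and $\epsilon=2^{-b}/4$. Comparing volumes gives a point $p$ with $\|p\|\le1/2$ at distance more than $\epsilon$ from every codeword. Give all workers the same function, one of
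$$f_\pm(x)=\max\{\|x-p\|-\epsilon,\ (\pm\langle\mathbf e_1,x-p\rangle-\epsilon)/2\}.$$
The two functions agree near every codeword. Each has minimum $-2\epsilon/3$, attained at $p\mp\epsilon\mathbf e_1/3$. Since $(f_++f_-)/2\ge-\epsilon/2$ everywhere, the average error is at least $\epsilon/6$.

Error compensation also needs care, because compression errors pass through a nonlinear reflection.

**Example 2** (Bias of `Eco-FedSplit`)**.** For $n=d=1$ the method of [1] reads
$$z^{k+1}=\mathbf{refl}_{\gamma f}(2q^k-z^k),\qquad q^{k+1}=Q(z^{k+1}+(1-\lambda)e^k),$$
$$e^{k+1}=z^{k+1}+(1-\lambda)e^k-q^{k+1},\qquad x^{k+1}=(1-\lambda)x^k+\lambda q^{k+1}.$$
Let $f(x)=\mu x^2/2$ for $x\ge0$ and $f(x)=Lx^2/2$ otherwise, so that $\mathbf{refl}_{\gamma f}(y)=\rho|y|$. Let $Q$ round to the nearest odd multiple of $\epsilon$.

For $k\ge1$ we have $z^k\ge0$ and $|q^k|\ge\epsilon$, hence $z^{k+1}+\rho z^k\ge2\rho\epsilon$. The sequence $w^k=x^k+\lambda e^k$ satisfies $w^{k+1}=(1-\lambda)w^k+\lambda z^{k+1}$. Thus $\liminf_k(w^{k+1}+\rho w^k)\ge2\rho\epsilon$, and
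$$\limsup_k|x^k-x^\star|\ge(1-\kappa^{-1/2}-\lambda)\,\epsilon.$$

So the bound $\lambda\epsilon$ of [1, Theorem 3] fails for small $\lambda$, if its nonexpansiveness hypothesis is read as referring to the exact average. We do not use that theorem.

## 4. Lean-FedSplit

Our method, `Lean-FedSplit`, keeps all state at the master and compresses the input of the reflection. On $\mathcal S$ it uses the parameters $\gamma,\rho,r$ above. On $\mathcal L$ it uses $\gamma=D/G$, $\rho=1$ and $r=\sqrt2D$.

Let $\lambda\in(0,1)$ and $c^0=0$. In round $k$ the master sends $y_i^k=Q(c_i^k)$, and worker $i$ returns $z_i^k=\mathbf{refl}_{\gamma f_i}(y_i^k)$. The master then sets
$$c^{k+1}=\Pi\big[(1-\lambda)c^k+\lambda Sz^k-\lambda\rho^2(y^k-c^k)\big],\tag{3}$$
where $\Pi$ projects onto $\{\|c\|\le r\}$. The last term compensates for the compression error.

**Theorem 2.** *Run $K$ rounds of (3), and suppose that $\|y^k-c^k\|\le\epsilon$ in each round. On $\mathcal L$, the average $\hat x$ of all the points $(y_i^k+z_i^k)/2$ satisfies*
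$$F(\hat x)-F^\star\le\frac{GD}{2\lambda K}+\frac{G\epsilon^2}{4D(1-\lambda)}.\tag{4}$$
*On $\mathcal S$, the output $\hat x=\bar c^K$ satisfies*
$$\|\hat x-x^\star\|^2\le\big(1-\lambda(1-\rho^2)\big)^Kr^2+\frac{\chi^2\epsilon^2}{1-\lambda}.\tag{5}$$

The residual in (4) is quadratic in $\epsilon$ although the losses need not be smooth. Decreasing $\lambda$ trades speed for accuracy, but only up to a limit.

The proof uses a representation of reflections that we need again in Section 5.

**Lemma 1.** *With $\gamma,\rho$ as in $\mathcal S$, the maps $\mathbf{refl}_{\gamma f}$ of $\mu$-strongly convex, $L$-smooth functions $f$ are exactly the maps $\rho\,\mathbf{refl}_h$ with $h$ closed, proper and convex. In particular, they are $\rho$-Lipschitz.*

*Proof.* Let $\tau=\gamma\mu=(1-\rho)/(1+\rho)$. The convex functions with $\tau^{-1}$-Lipschitz gradient are exactly the Moreau envelopes $h_\tau(w)=\min_a\{h(a)+\|a-w\|^2/(2\tau)\}$ [19]. Since $4\rho/(\gamma\tau(1+\rho)^2)=L-\mu$, the admissible functions are exactly
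$$f(x)=\frac\mu2\|x\|^2+\frac\rho\gamma\,h_\tau\Big(\frac{2x}{1+\rho}\Big).$$
If $g\in\partial h(a)$, then $\nabla h_\tau(a+\tau g)=g$. At $x=(1+\rho)(a+\tau g)/2$ this gives $x+\gamma\nabla f(x)=a+g$ and $x-\gamma\nabla f(x)=\rho(a-g)$. Hence
$$\mathbf{refl}_{\gamma f}(a+g)=\rho(a-g)=\rho\,\mathbf{refl}_h(a+g).\tag{6}$$
Every point has the form $a+g$, and $\mathbf{refl}_h$ is nonexpansive. ∎

*Proof of Theorem 2.* Fix any $y^\circ$ with $\|y^\circ\|\le r$. Put $u=c^k-y^\circ$ and $e=y^k-c^k$. Nonexpansiveness of $\Pi$ and convexity give
$$\|c^{k+1}-y^\circ\|^2\le(1-\lambda)\Big\|u-\frac{\lambda\rho^2}{1-\lambda}e\Big\|^2+\lambda\|Sz^k-y^\circ\|^2.$$
Add and subtract $\lambda\rho^2\|u+e\|^2$. The terms in $\langle u,e\rangle$ cancel, which is the reason for the weight $\rho^2$ in (3). We obtain
$$\|c^{k+1}-y^\circ\|^2\le\big(1-\lambda(1-\rho^2)\big)\|u\|^2+\frac{\lambda\rho^2\epsilon^2}{1-\lambda}-\lambda\Gamma_k,\tag{7}$$
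where $\Gamma_k=\rho^2\|y^k-y^\circ\|^2-\|z^k-Sy^\circ\|^2$.

On $\mathcal S$, take $y^\circ=y^\star$. Lemma 1 gives $\Gamma_k\ge0$, and iterating (7) proves (5).

On $\mathcal L$, rescale so that $G=D=1$. Let $a_i^k=(y_i^k+z_i^k)/2$ and $g_i^k=(y_i^k-z_i^k)/2\in\partial f_i(a_i^k)$. Choose $v_i\in\partial f_i(\hat x)$ and $y_i^\circ=x^\star+v_i-\bar v$, so that $\|y^\circ\|^2\le2$. Then
$$\frac{\Gamma_k}4=\frac1n\sum_i\langle g_i^k-v_i+\bar v,\ a_i^k-x^\star\rangle.$$
By convexity,
$$\langle g_i^k,a_i^k-x^\star\rangle\ge f_i(a_i^k)-f_i(x^\star)\ge f_i(\hat x)-f_i(x^\star)+\langle v_i,a_i^k-\hat x\rangle.$$
When we average over $i$ and $k$, the terms containing $v$ cancel. Thus $F(\hat x)-F^\star\le\frac1{4K}\sum_k\Gamma_k$. Summing (7) proves (4). ∎

**Corollary 2.** *Fix $n,b,\lambda,K$ and the class parameters. As $d\to\infty$, `Lean-FedSplit` can be run as a $b$-bit memoryless protocol with $B=O(d\log d)$. It then satisfies (4) and (5) with $\epsilon=2^{-b}r$, up to an additive $o(1)$.*

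*Proof.* For fixed $q\in(0,1)$, the unit ball can be covered by $d^{O(1)}q^{-d}$ balls of radius $q$ [20]. Round $\|c_i^k\|$ up to a multiple of $r/d$. Send this radius and the nearest center of the correspondingly scaled covering. For any $q>2^{-b}$ the message fits when $d$ is large, and $\|y^k-c^k\|\le qr(1+1/d)$.

The replies are bounded independently of $d$, so $O(d\log d)$ bits describe them to within $1/d$. This changes (7) and $\hat x$ by $O(1/d)$. Finally, let $q\downarrow2^{-b}$. ∎

With $\lambda=1/2$, the method comes within a constant factor of $GD4^{-b}$ in $O(4^b)$ rounds on $\mathcal L$. On $\mathcal S$ it converges linearly, on the time scale $\sqrt\kappa$ of uncompressed `FedSplit`.

Letting $K\to\infty$ and then $\lambda\to0$ gives the error bounds $GD4^{-b}/2$ and $\chi r2^{-b}$. These are the leading terms of Theorem 1 with $\Delta_d^{1/d}$ replaced by $2^{-1/2}$. Since $\Delta_d^{1/d}\ge1/2$, the asymptotic loss is at most half a bit per coordinate. As a consistency check, Corollary 2 and the lower bound in (1) together recover Blichfeldt's estimate $\Delta_d\le2^{-d/2+o(d)}$ [17].

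## 5. PROOF OF THE ACCURACY LIMIT

We take $G=D=1$ on $\mathcal L$ and fix a small $\nu>0$. A separation parameter $\theta$, bounded away from $0$ and $\infty$, is chosen in each part. We write $\beta=\theta^2/8$.

### 5.1. Finite packings

Let $P_d(\theta)$ be the largest number of points in the unit ball of $\mathbb R^d$ with mutual distances at least $\theta$. Let $V_d$ be the volume of that ball.

**Lemma 2.** *For a fixed integer $q\ge1$ and $d\ge q+5$,*
$$P_d(\theta)\le3\Delta_d\Big(\frac{2(1+\theta)}\theta\Big)^d,\qquad P_{d-q}(\theta)\ge\frac12\Big(\frac{\nu\theta}{\sqrt q}\Big)^q\Delta_d\Big(\frac2{(1+\nu)\theta}\Big)^d.$$

*Proof.* Take a cubic torus of volume $kV_d(1+\theta)^d$, with $k$ a large integer. Place $k$ independent uniform translates of an optimal configuration in it. Delete every point within distance $1+\theta$ of the center of another copy. Each point survives with probability $(1-1/k)^{k-1}\ge1/3$, and the survivors are $\theta$-separated. Balls of radius $\theta/2$ around them have expected density at least $\frac13P_d(\theta)\,(\theta/(2+2\theta))^d$. This proves the first bound.

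For the second, take a periodic packing of density at least $\Delta_d/2$ by balls of diameter $(1+\nu)\theta$. Consider the product of the unit ball of $\mathbb R^{d-q}$ with a $q$-dimensional cube of diameter $\nu\theta$. Since $V_{d-q}\ge V_d$, averaging shows that some translate of this set contains at least the stated number of centers. Their projections onto $\mathbb R^{d-q}$ are $\theta$-separated. ∎

### 5.2. Lower bounds

We hide a label at every point of a packing. The solution depends on one label, and no single worker can tell which one.

**The random data.** Let $m=\lceil\nu^{-3}\rceil$ and $\theta=2t/(1+\nu)^2$. Apply Lemma 2 with $q=m+2$, and lift the ball to a hemisphere. This gives $\theta$-separated unit vectors $c_1,\dots,c_N\in\mathbb R^{d-m-1}$ with
$$N\ge C\,(1+\nu)^d\,2^{bd},\tag{8}$$
where $C>0$ does not depend on $d$.

For a radius $R$ chosen below, take $\xi,\zeta_1,\dots,\zeta_n\in\mathbb R^{d-m}$ of norm $R/\sqrt2$ with $\xi\perp\zeta_i$ and $\sum_i\zeta_i=0$. Equally spaced points on a circle provide the $\zeta_i$. Apply one uniformly random rotation to all these vectors, and put
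$$p_i=\xi+\zeta_i,\qquad q_i=\xi-\zeta_i.$$
Given $q_i$, the vector $p_i$ is uniform on the sphere of radius $R$ in $q_i^\perp$.

Draw $\sigma$ uniformly from $\{1,\dots,m\}$. Independently for each worker $i$, draw:

- a uniform index $J_i\in\{1,\dots,N\}$;
- a linear isometry $O_i:\mathbb R^{d-m-1}\to q_i^\perp$, uniform subject to $RO_ic_{J_i}=p_i$;
- labels $\sigma_{i,1},\dots,\sigma_{i,N}\in\{1,\dots,m\}$, independent and uniform except that $\sigma_{i,J_i}=\sigma$.

Given $q_i$ and $J_i$, the map $O_i$ is uniform among all isometries. Hence $J_i$ is independent of $(q_i,O_i)$. The function $f_i$ will depend only on $q_i$, $O_i$ and the labels of worker $i$.

**The master cannot learn $\sigma$.** Fix the protocol's randomness. Let $Z_i$ be the table of worker $i$'s replies to all possible messages. It has at most $B2^{bd}$ bits. However many rounds are used, $\hat x$ is a function of $Z_1,\dots,Z_n$.

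Consider a null experiment in which the labels $\sigma_{i,J_i}$ are also independent and uniform. There the tables are independent of $\sigma$. For fixed $(q_i,O_i)$, independence of the labels gives
$$\sum_lI(\sigma_{i,l};Z_i)\le H(Z_i)\le B2^{bd}.$$
By Pinsker's and Jensen's inequalities, fixing a uniformly chosen label to a uniformly chosen value changes the law of $Z_i$ by at most $\sqrt{B2^{bd}/N}$ in expected total variation.

This applies to the label at $J_i$, because $J_i$ is independent of $(q_i,O_i)$. In both experiments the tables are independent given $\sigma$, the rotation and all the pairs $(J_i,O_i)$. The two laws of $(\sigma,Z_1,\dots,Z_n)$ therefore differ in total variation by at most $n\sqrt{B2^{bd}/N}$. This is $o(1)$ by (8). Consequently, for any list of at most $\nu^{-2}$ labels determined by $\hat x$,
$$\Pr[\sigma\text{ is in the list}]\le\nu+o(1).\tag{9}$$

**The functions.** Recall that $\rho=1$ on $\mathcal L$. Put $p_{i,l}=RO_ic_l$. Let $\ell_{i,l}$ be the affine function tangent to $\frac12\|x-q_i/\rho\|^2$ at $(p_{i,l}+q_i/\rho)/2$. Its slope is $(p_{i,l}-q_i/\rho)/2$. At $\alpha_i=(p_i+q_i/\rho)/2$ and for $l\ne J_i$,
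$$\ell_{i,J_i}(\alpha_i)-\ell_{i,l}(\alpha_i)=\|p_{i,l}-p_i\|^2/8\ge\beta R^2.\tag{10}$$
On $\mathbb R^{d-m}\times\mathbb R^m$ define
$$h_i(x,v)=\max_l\big\{\ell_{i,l}(x)+\beta R^2\varphi_{\sigma_{i,l}}(v/w)\big\}.$$
The scale $w>0$ and the convex functions $\varphi_j$ are chosen below. They satisfy $\varphi_j(\mathbf e_j)=0$ and $\varphi_j(\mathbf e_{j'})=1$ for $j\ne j'$. By (10), piece $J_i$ attains the maximum at $(\alpha_i,w\mathbf e_\sigma)$.

*Class $\mathcal L$.* Take $f_i=h_i$ with
$$\varphi_j(v)=\max\{1,\|v\|\}-v_j,\qquad\delta=\frac{\theta^2}{4+2\theta^2},\qquad R^2=2-4\delta,\qquad w^2=2\delta.$$
Then $\beta R^2=\delta$. Each $\varphi_j$ is nonnegative and $2$-Lipschitz. The squared Lipschitz constant of $f_i$ is therefore at most $R^2/2+(2\delta/w)^2=1$.

Here $\alpha_i=\xi$, and the slopes $\zeta_i$ of the functions $\ell_{i,J_i}$ sum to zero. Keeping only piece $J_i$ in each maximum gives
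$$F(x,v)\ge F(\xi,w\mathbf e_\sigma)+\delta\,\varphi_\sigma(v/w).$$
So $(\xi,w\mathbf e_\sigma)$ is a minimizer, and its norm is one.

An error of at most $(1-\nu)\delta$ forces $u=v/w$ to satisfy $u_\sigma\ge\nu\max\{1,\|u\|\}$. At most $\nu^{-2}$ coordinates of $u$ can do so. By (9), the expected error is at least $(1-\nu)^2\delta-o(1)$. Letting $\nu\to0$ proves the lower bound in (1).

*Class $\mathcal S$.* Take
$$\varphi_j(v)=1-v_j,\qquad A^2=\frac{4\beta\chi^2r^2}{1+4\beta\chi^2},\qquad R^2=r^2-A^2,\qquad w=\frac A2\Big(1+\frac1\rho\Big),$$
and let $f_i$ correspond to $h_i$ through Lemma 1. Since $\beta R^2=A^2(\rho^{-2}-1)/4$, the active piece gives
$$\Big(\frac{p_i-q_i/\rho}2,\ \frac A2\Big(1-\frac1\rho\Big)\mathbf e_\sigma\Big)\in\partial h_i(\alpha_i,w\mathbf e_\sigma).$$
By (6), $\mathbf{refl}_{\gamma f_i}(p_i,A\mathbf e_\sigma)=(q_i,A\mathbf e_\sigma)$. This says that $\gamma\nabla f_i(\xi,A\mathbf e_\sigma)=(\zeta_i,0)$. Thus $x^\star=(\xi,A\mathbf e_\sigma)$ and $\|y^\star\|=r$.

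The mean squared distance from any point to $k$ distinct vectors $A\mathbf e_j$ is at least $A^2(1-1/k)$. Hence at most $1/\nu$ labels are compatible with an error of at most $(1-\nu)A$. By (9), the expected error is at least $(1-\nu)^2A-o(1)$. Letting $\nu\to0$ proves the lower bound in (2). ∎

### 5.3. Upper bounds

Each worker now selects a codebook adapted to its own function.

**Lemma 3.** *Fix $M>0$, and let $f$ be convex and $M$-Lipschitz with $f(0)=0$. There is a piecewise affine function $\Lambda$, described by $d^{O(1)}P_d(\theta)$ bits, such that*
$$\ell(x)-\beta\|x+\nabla\ell\|^2-O(1/d)\le\Lambda(x)\le f(x)\tag{11}$$
*for all $\|x\|\le M$ and all affine $\ell\le f$. The implied constants do not depend on $f$.*

*Proof.* Let $X$ be a $1/d$-net of the ball of radius $M$, with $|X|\le(1+2Md)^d$. For $g\in X$ define
$$\ell_g(x)=\langle g,x\rangle+\min_{\|u\|\le M}\{f(u)-\langle g,u\rangle\},$$
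with the constant term rounded down to a multiple of $1/d$. Then $\ell_g\le f$ on the ball, and $O(d\log d)$ bits describe $\ell_g$. Every affine $\ell\le f$ has slope within $1/d$ of some $g\in X$. For that $g$, we have $\ell\le\ell_g+(2M+1)/d$ on the ball.

Say that $(x',g')\in X^2$ *covers* $(x,g)\in X^2$ if
$$\ell_{g'}(x)\ge\ell_g(x)-\beta\big(\|x+g\|^2+1/d\big).$$
Every pair covers itself. Suppose that neither of two pairs covers the other, and put $y=x+g$ and $y'=x'+g'$. Adding the two failed inequalities gives
$$\|y-y'\|^2\ge4\langle x-x',g-g'\rangle>4\beta\big(\|y\|^2+\|y'\|^2+2/d\big).$$
If $\|y\|^2$ and $\|y'\|^2$ both lie in $[(j-1)/d,\,j/d]$, then $\|y-y'\|>\theta\sqrt{j/d}$. So a family in which no pair covers another has at most $P_d(\theta)$ members for each $j$. Its total size is at most $T=\lceil4M^2d\rceil P_d(\theta)$.

Turán's theorem says that a graph with $k$ vertices and independence number at most $T$ has at least $k(k/T-1)/2$ edges. Hence, among any $k$ pairs, one covers at least $1+(k/T-1)/2\ge k/(2T)$ of them. Greedy selection therefore covers $X^2$ with at most $4T\ln|X|+1$ pairs.

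Let $\Lambda$ be the maximum of the selected functions $\ell_{g'}$. It satisfies (11) for $x\in X$. Lipschitz continuity extends the bound to the ball, at a cost of $O(1/d)$. ∎

Choose $\theta$ by $\theta/(1+\theta)=2t(1+\nu)$. By Lemma 2, the description in Lemma 3 has at most $d^{O(1)}(1+\nu)^{-d}2^{bd}$ bits. For large $d$, a worker can therefore answer message $j$ with bit $j$ of this description, and the master can read all of it. Note that $2\beta<1$ for small $\nu$, and that $2\beta\to t^2/(1-2t)^2$ as $\nu\to0$.

*Class $\mathcal L$.* Subtract constants so that $f_i(0)=0$, and apply Lemma 3 with $M=1$. The master minimizes $\frac1n\sum_i\Lambda_i$ over the unit ball, obtains $\tilde x$, and outputs
$$\hat x=(1-2\beta)\tilde x.$$
Let $\ell_i$ support $f_i$ at $\hat x$, with slope $g_i$. By (11),
$$f_i(\hat x)=\ell_i(\tilde x)-2\beta\langle g_i,\tilde x\rangle\le\Lambda_i(\tilde x)+\beta\big(\|\tilde x\|^2+\|g_i\|^2\big)+O(1/d).$$
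Also $\frac1n\sum_i\Lambda_i(\tilde x)\le\frac1n\sum_i\Lambda_i(x^\star)\le F^\star$. The error is thus at most $2\beta+O(1/d)$, which proves the upper bound in (1).

*Class $\mathcal S$.* Let $h_i$ represent $f_i$ as in Lemma 1, and put $M=\sqrt n\,r/\rho$. By (6), the vectors
$$a_i=(y_i^\star+z_i^\star/\rho)/2,\qquad g_i=(y_i^\star-z_i^\star/\rho)/2$$
satisfy $g_i\in\partial h_i(a_i)$. Both have norm at most $M$. The function $H_i(x)=\inf_u\{h_i(u)+M\|x-u\|\}$ is therefore finite, convex and $M$-Lipschitz, and $g_i\in\partial H_i(a_i)$. Worker $i$ subtracts a constant so that $H_i(0)=0$, and applies Lemma 3 to $H_i$.

Suppose that a second instance, marked by primes, produces the same functions $\Lambda_i$. Then (11) gives
$$H_i(a_i)+\langle g_i,a_i'-a_i\rangle\le H_i'(a_i')+\beta\|a_i'+g_i\|^2+O(1/d),$$
and the same holds with the instances exchanged. Add the two inequalities and put $\omega_i=-\langle a_i-a_i',g_i-g_i'\rangle$. We get
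$$\omega_i\le\beta\big(\|a_i+g_i\|^2+\|a_i'+g_i'\|^2+2\omega_i\big)+O(1/d).$$
Since $a_i+g_i=y_i^\star$, averaging yields $(1-2\beta)\bar\omega\le2\beta r^2+O(1/d)$. Since $S$ is an isometry,
$$\bar\omega=\frac{\rho^{-2}\|z^\star-z'^\star\|^2-\|y^\star-y'^\star\|^2}4=\frac{\|y^\star-y'^\star\|^2}{4\chi^2}\ge\frac{\|x^\star-x'^\star\|^2}{4\chi^2}.$$

So the minimizers consistent with the master's information form a set of squared diameter at most $8\beta\chi^2r^2/(1-2\beta)+O(1/d)$. By Jung's theorem, a Euclidean set lies in a ball of radius at most its diameter divided by $\sqrt2$. The master outputs the center of such a ball. Letting $\nu\to0$ gives
$$E_{\mathcal S}^2\le\frac{2\chi^2r^2t^2}{(1-t)(1-3t)}+o(1),$$
which implies the upper bound in (2). ∎

### 5.4. Proof of Corollary 1

For the lower bounds, index $Z_i$ by both the state and the message. Let it record the reply, the next state and the initial state. It then has $2^{(b+s)d+o(d)}$ bits, and Section 5.2 applies with $b+s$ in place of $b$.

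With clocks and fresh randomness, fix all random choices and keep one table per round. This multiplies the size by $2^{o(d)}$, which the factor $(1+\nu)^d$ in (8) absorbs.

For the upper bounds, the master reserves one bit of each message to mark it as a write or a query. It fills the worker's state over several rounds and then sends a query. State and query together form an address of $(b+s)d-O(1)$ bits, which suffices for Section 5.3. ∎

## 6. CONCLUSION

We determined the accuracy limit of memoryless federated protocols for Lipschitz convex and for smooth strongly convex losses, to leading order in high dimension and at high resolution. The limit depends on worker memory and message length only through their sum, and its constant is set by the optimal sphere-packing density. Error-compensated splitting comes within half a bit per coordinate of it in a number of rounds independent of the dimension. Whether the exact constant can be attained in subexponentially many rounds remains open.

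## 7. REFERENCES

[1] S. Khirirat, S. Magnússon, and M. Johansson, "Eco-FedSplit: Federated learning with error-compensated compression," in *ICASSP*, 2022.

[2] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *NeurIPS*, 2020.

[3] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, and M. Takáč, "Distributed fixed point methods with compressed iterates," arXiv:1912.09925, 2019.

[4] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[5] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508, 2020.

[6] P. Kairouz et al., "Advances and open problems in federated learning," *Foundations and Trends in Machine Learning*, vol. 14, 2021.

[7] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

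[8] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[9] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[12] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, vol. 17, 1976.

[13] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, vol. 8, 1999.

[14] P. Papakonstantinou, D. Scheder, and H. Song, "Overlays and limited memory communication," in *IEEE Conference on Computational Complexity*, 2014.

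[15] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *NeurIPS*, 2018.

[16] B. He and X. Yuan, "On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, vol. 50, 2012.

[17] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed., Springer, 1999.

[18] G. A. Kabatiansky and V. I. Levenshtein, "Bounds for packings on a sphere and in space," *Problems of Information Transmission*, vol. 14, 1978.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[20] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.
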